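\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\task}{\mathrm{task}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\eproj}{\varepsilon_{\mathrm{proj}}}
\newcommand{\eang}{\varepsilon_{\mathrm{ang}}}
\newcommand{\Kin}{K_{\mathrm{in}}}

\begin{document}
\title{A Short Proof of Finite-Step Improvement for
Cone-Constrained Safe Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hao, Liu, and Xu proved that Cone-Constrained Policy Optimization (CCPO)
enters a region of near-minimal risk, stays there, and visits an approximately
stationary point, with explicit iteration bounds. We give a simpler,
self-contained proof. Read backward in time, entry and retention are one
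statement: an iterate of high risk can only come from an iterate of still
higher risk. Stationarity follows from one curvature estimate shared by the
relevant branches of the algorithm. The hypotheses are those of the original
theorem, less one of its three step-size restrictions, and the constant in the
entry bound is halved.
\end{abstract}

\section{Introduction}

Safe reinforcement learning asks for a policy with high return and low risk of
violating constraints~\cite{altman}. The gradients of these two objectives may
conflict, and several methods respond by modifying them before taking a step.

Cone-Constrained Policy Optimization (CCPO), due to Hao, Liu, and
Xu~\cite{hao}, chooses among five updates according to the lengths of the two
gradients and the angle between them. Its main guarantee
\cite[Theorem~3]{hao} bounds the time needed to reach near-minimal risk and
approximate stationarity. The difficulty is that neither objective need be
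monotone along the iterates. This paper proves the guarantee without
estimating how much the risk can increase, and without treating the curvature
of the return branch by branch.

\subsection{Related Work}

Projection of conflicting gradients is the basis of PCGrad~\cite{yu} and was
applied to reward and safety in~\cite{gu}. The conflict update of CCPO points
along the bisector of the two gradients. This direction also appears in
IMTL-G~\cite{imtl} and in dual cone gradient descent~\cite{hwang}. Its
equivalence with the sum of the normalized projections is known from
ConFIG~\cite{config}.

Hu, Ho, and Yu~\cite[Theorem~2]{hu} showed that a convex combination of
gradients that conflicts with none of them gives sufficient progress on the
summed objective. Our curvature estimate is a variant of this principle. Their
theorem does not cover CCPO directly, since a step along the return gradient
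alone may conflict with risk descent. We therefore check the signs for a
different pair of objectives: the return, and the return minus the risk.

The only earlier proof of the CCPO guarantee that we know is
\cite[Appendix~E]{hao}. From it we keep the constants, the first-order
branch estimates, the recursion for the reciprocal risk gap, and the use of a
potential that mixes return and risk. The descent inequality and the
reciprocal recursion are classical~\cite{nesterov}, as is the comparison of
gradient norms at nearby iterates~\cite{bertsekas}. Every fact we use is
derived below.

\subsection{Summary of Results}

First, we remove the retention argument. The proof in~\cite{hao} waits until
the risk gap falls to half its tolerance. It then runs a separate induction,
identifies the branches that can raise the risk, and bounds their overshoot
using an additional step-size restriction. We apply gradient domination at the
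\emph{end} of a step. This shows that a step ending outside the risk region
was a descent step, so the iterates outside the region form an initial segment
of the run. The hitting time, the overshoot estimate, and the additional
restriction are not needed.

Second, we merge three curvature estimates into one. For stationarity,
\cite{hao} uses a parameter-dependent potential and controls its second-order
error separately in three branches. We use twice the return minus the risk,
and control the error by one identity for the squared length of the update.
Together with the bisector formula, this identity also replaces the cone
estimates of \cite[Appendices~C and~D]{hao}.

Section~\ref{sec:setup} gives the setting and Section~\ref{sec:update} recalls
the update. Section~\ref{sec:guarantee} states the guarantee, and
Section~\ref{sec:conclusion} concludes. The main proof is in the Appendix.

\section{Safe Reinforcement Learning and Risk Objective}
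\label{sec:setup}

We use the setting of~\cite{hao}. A policy with parameter $\theta$ generates
states $x_t$ and actions $u_t$ in a Markov decision process with discount
$\gamma\in(0,1)$ and reward $|r|\le r_{\max}$. Each state has an unsafety score
$s(x)\in[0,1)$. With $w_0=1$ and $w_{t+1}=w_t(1-s(x_t))$, the return and the
risk are
\begin{align*}
J(\theta)&\triangleq\mathbb E\sum_{t\ge0}\gamma^t r(x_t,u_t),\\
\mathcal R(\theta)&\triangleq\mathbb E\sum_{t\ge0}\gamma^t w_t s(x_t).
\end{align*}
The nonnegative terms $w_ts(x_t)=w_t-w_{t+1}$ sum to at most one. Hence
\begin{equation}
|J|\le \frac{r_{\max}}{1-\gamma},\qquad 0\le\mathcal R\le1.
\label{eq:bounded}
\end{equation}

Let $g_{\task}\triangleq\nabla J$ and $g_{\risk}\triangleq-\nabla\mathcal R$.
All norms are Euclidean. The following are the hypotheses of
\cite[Theorem~3]{hao} on the objectives and the iterates $\theta_k$.

\begin{assumption}[Smoothness]\label{as:smooth}
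A compact set $\Theta$ contains the iterates and the segments joining
consecutive ones. Both $J$ and $\mathcal R$ are continuously differentiable
near $\Theta$. On $\Theta$, their gradients have Lipschitz constants
$L_{\task},L_{\risk}>0$.
\end{assumption}

\begin{assumption}[Gradient domination]\label{as:dom}
For some $c>0$ and every $\theta\in\Theta$,
\[
\|g_{\risk}(\theta)\|\ge
c\,\bigl(\mathcal R(\theta)-\min_\Theta\mathcal R\bigr).
\]
\end{assumption}

\section{The CCPO Update}
\label{sec:update}

CCPO with exact gradients sets $\theta_{k+1}=\theta_k+\eta g$. Its parameters
are a step size $\eta>0$, a weight $\lambda>0$, and thresholds $\eproj>0$ and
$\eang\in(0,1)$. (Our $c$ and $\lambda$ are $c_{\risk}$ and $\lambda_{\risk}$
in~\cite{hao}.) At $\theta_k$, write
\[
a\triangleq\|g_{\task}\|,\quad b\triangleq\|g_{\risk}\|,\quad
\psi\triangleq\angle(g_{\task},g_{\risk}).
\]
The gradients \emph{conflict} if $\langle g_{\task},g_{\risk}\rangle<0$. In
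that case, project each onto the orthogonal complement of the other and
combine:
\begin{align}
g_{\task}^+&\triangleq g_{\task}-(a/b)\cos\psi\;g_{\risk},\notag\\
g_{\risk}^+&\triangleq g_{\risk}-(b/a)\cos\psi\;g_{\task},\notag\\
g_{\cone}&\triangleq\frac{b\,g_{\task}^+ + a\,g_{\risk}^+}{a+b}.
\label{eq:cone}
\end{align}
The direction $g$ is given by one of five branches.
\begin{itemize}
\item \emph{No update:} $g=0$ if $a,b\le\eproj$.
\item \emph{Task-only:} $g=g_{\task}$ if $b\le\eproj<a$.
\item \emph{Non-conflict:} $g=g_{\task}+\lambda g_{\risk}$ if $a,b>\eproj$ and
there is no conflict.
\item \emph{Cone:} $g=g_{\cone}$ if $a,b>\eproj$ and there is conflict with
$\sin\psi\ge\eang$.
\item \emph{Risk-only:} $g=g_{\risk}$ if $a\le\eproj<b$, or if $a,b>\eproj$ and
there is conflict with $\sin\psi<\eang$.
\end{itemize}

\section{Finite-Step Improvement Guarantees}
\label{sec:guarantee}

Let $G_{\task}$ and $G_{\risk}$ be the maxima of $\|g_{\task}\|$ and
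$\|g_{\risk}\|$ on $\Theta$. They occur in denominators here and
in~\cite{hao}, so we take them to be positive. If one vanishes, the
corresponding conclusion below holds at every iterate. With
$\Lambda\triangleq\max\{1,\lambda\}$, the constants of~\cite{hao} are
\begin{gather*}
G\triangleq G_{\task}+\Lambda G_{\risk},\qquad
\bar L\triangleq\Lambda(L_{\task}+L_{\risk}),\\
c_0\triangleq\min\Bigl\{\lambda,\frac{\eproj\eang^2}{2G_{\risk}}\Bigr\},\qquad
D\triangleq\frac{2r_{\max}}{1-\gamma}+1.
\end{gather*}

\subsection{Alignment Identities}

We describe a step by its two alignments,
\[
A\triangleq\langle g_{\task},g\rangle,\qquad
B\triangleq\langle g_{\risk},g\rangle.
\]

\begin{lemma}[Form of the update]\label{lem:form}
In every branch, $\|g\|\le G$ and
\begin{equation}
\|g\|^2=\alpha A+\beta B
\quad\text{for some }\alpha,\beta\in[0,2\Lambda].
\label{eq:gram}
\end{equation}
For $g=g_{\cone}$,
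\begin{equation}
(A,B)=\frac{ab\sin^2\psi}{a+b}\,(a,b),\quad
\|g\|^2\le4\min\{A,B\}.
\label{eq:AB}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Identity \eqref{eq:gram} holds whenever $g=\alpha g_{\task}+\beta g_{\risk}$,
so only the cone direction needs comment. It is a convex combination of
projections of the gradients, hence has norm at most $G$. Collecting terms in
\eqref{eq:cone} gives
\[
(\alpha,\beta)=\frac{1-\cos\psi}{a+b}\,(b,a)\in[0,2]^2 .
\]
Inner products with the two gradients give the formula for $(A,B)$. Thus
$\alpha A=\beta B$ and $\|g\|^2=2\alpha A=2\beta B$.
\end{IEEEproof}

If $\nabla h$ is $L$-Lipschitz on $\Theta$, integration along the step gives
the usual descent inequality:
\begin{align}
h(\theta_{k+1})-h(\theta_k)
&=\int_0^\eta\langle\nabla h(\theta_k+tg),g\rangle\,dt\notag\\
&\ge\eta\langle\nabla h(\theta_k),g\rangle-\tfrac12L\eta^2\|g\|^2.
\label{eq:descent}
\end{align}

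\begin{remark}[Joint improvement]
The one-step result \cite[Theorem~2]{hao} follows at once. For conflicting,
non-collinear gradients and $g=g_{\cone}$, \eqref{eq:AB} gives $A,B>0$. By
\eqref{eq:descent}, $J$ rises by at least $\eta A(1-2\eta L_{\task})$ and
$\mathcal R$ falls by at least $\eta B(1-2\eta L_{\risk})$. Both amounts are
positive when $0<\eta<1/(2\max\{L_{\task},L_{\risk}\})$.
\end{remark}

\subsection{Risk-Region Entry, Retention, and Stationarity}

The risk gap and the stationarity residual are
\begin{align*}
\delta_k&\triangleq\mathcal R(\theta_k)-\min_\Theta\mathcal R,\\
S_k&\triangleq\min_{\mu\ge0}
\|g_{\task}(\theta_k)+\mu g_{\risk}(\theta_k)\|.
\end{align*}

\begin{theorem}[Finite-step improvement]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:dom} hold. Given
$\epsilon_{\risk},\epsilon_{\task}>0$, suppose that
\[
\eproj<\min\{\epsilon_{\task},\,c\,\epsilon_{\risk}/2\},\qquad
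\eang\le\epsilon_{\task}/G_{\task},
\]
and that the step size satisfies
\begin{equation}
\eta\bar L\le\frac14,\qquad
\eta L_{\risk}G^2\le\frac{\lambda c^2\epsilon_{\risk}^2}{4}.
\label{eq:step}
\end{equation}
Set
\[
\Kin\triangleq\Bigl\lceil\frac{2}{\eta c_0c^2\epsilon_{\risk}}\Bigr\rceil,
\qquad
N\triangleq\Bigl\lceil\frac{4DG_{\task}}{\eta\eproj\epsilon_{\task}^2}\Bigr\rceil.
\]
Then:
\begin{itemize}
\item[(i)] $\delta_k\le\epsilon_{\risk}$ for every $k\ge\Kin$;
\item[(ii)] among any $N$ consecutive indices, one has
$S_k\le\epsilon_{\task}$.
\end{itemize}
In particular, both inequalities hold at some $k^\star$ with
$\Kin\le k^\star<\Kin+N$.
\end{theorem}

The Appendix proves Theorem~\ref{thm:main}, which contains
\cite[Theorem~3]{hao} with its explicit constants. The step-size range in
\cite[Appendix~E]{hao} is \eqref{eq:step} together with the further
restriction
$\eta\le4\epsilon_{\risk}^2/(4G_{\task}c+G^2)$, and the bound obtained there is
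$k^\star\le\lceil4/(\eta c_0c^2\epsilon_{\risk})\rceil+N$.

\section{Conclusion}
\label{sec:conclusion}

The finite-step guarantee for CCPO rests on two applications of the descent
inequality. A step that ends at high risk raises the reciprocal risk gap by a
fixed amount. A step that starts far from stationarity raises $2J-\mathcal R$
by a fixed amount. The first fact gives entry and retention together, and the
second gives an approximately stationary iterate in every window of $N$ steps.

\appendices
\section{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
The quantities $a,b,\psi,g,A,B$ refer to the step from $\theta_k$ to
$\theta_{k+1}$.

\emph{Step 1: Trace high risk backward.}
Since $\bar L\ge\lambda L_{\risk}$, multiplying the two inequalities in
\eqref{eq:step} gives $\eta L_{\risk}G\le c\,\epsilon_{\risk}/4$.

Suppose that $\delta_{k+1}>\epsilon_{\risk}$. Lipschitz continuity and gradient
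domination at $\theta_{k+1}$ give
\[
b\ge\|g_{\risk}(\theta_{k+1})\|-\eta L_{\risk}G
>c\,\epsilon_{\risk}/2>\eproj .
\]
The step is therefore non-conflict, risk-only, or cone, and we claim that
\begin{equation}
B\ge c_0b^2,\qquad B\ge\eta L_{\risk}\|g\|^2.
\label{eq:riskalign}
\end{equation}
In a non-conflict step, $B\ge\lambda b^2\ge\eta L_{\risk}G^2$ by
\eqref{eq:step}, which gives both claims. In the other two steps,
$\|g\|^2\le4B$ and $\eta L_{\risk}\le1/4$ give the second claim. For the first,
note that $\eproj<b\le G_{\risk}$. A risk-only step thus has $B/b^2=1\ge c_0$.
A cone step has $a>\eproj$, so \eqref{eq:AB} gives
\[
\frac{B}{b^2}=\frac{a\sin^2\psi}{a+b}
\ge\frac{\eproj\eang^2}{\eproj+G_{\risk}}\ge c_0 .
\]

Apply \eqref{eq:descent} to $h=-\mathcal R$. By \eqref{eq:riskalign} and
$b\ge c\delta_k$,
\[
\delta_k-\delta_{k+1}\ge\tfrac12\eta B\ge q\delta_k^2,
\qquad q\triangleq\tfrac12\eta c_0c^2 .
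\]
In particular $\delta_k\ge\delta_{k+1}$. Dividing by $\delta_k\delta_{k+1}$, we
have shown that
\[
\delta_{k+1}>\epsilon_{\risk}
\ \Longrightarrow\
\delta_k>\epsilon_{\risk}\ \text{ and }\
\frac1{\delta_{k+1}}\ge\frac1{\delta_k}+q .
\]
If $\delta_n>\epsilon_{\risk}$, this applies in turn to $k=n-1,\dots,0$ and
yields $nq<1/\delta_n<1/\epsilon_{\risk}$. Hence $n<\Kin$, which proves~(i).

\emph{Step 2: Count consecutive nonstationary steps.}
Suppose that $S_k>\epsilon_{\task}$. The choice $\mu=0$ gives
$a>\epsilon_{\task}>\eproj$. Under conflict, the choice $\mu=-(a/b)\cos\psi$
gives
\[
a\sin\psi=\|g_{\task}^+\|>\epsilon_{\task}\ge a\,\eang .
\]
These bounds exclude the no-update and risk-only branches. Put
$m\triangleq\eproj\epsilon_{\task}^2/G_{\task}$. As $\eproj<a\le G_{\task}$, we
have $m<\epsilon_{\task}^2<a^2$. The remaining branches satisfy
\begin{align*}
&\text{task-only:}&&A=a^2,\quad A+B\ge a(a-b)\ge0,\\
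&\text{non-conflict:}&&A+B\ge A\ge a^2,\\
&\text{cone:}&&A\ge0,\quad A+B=\tfrac ba(a\sin\psi)^2>m .
\end{align*}
So $A$ and $A+B$ are nonnegative, and their sum exceeds $m$. By
\eqref{eq:gram},
\[
\|g\|^2\le\alpha A+\beta(A+B)\le2\Lambda(2A+B).
\]
The potential $\Phi\triangleq2J-\mathcal R$ has
$\langle\nabla\Phi(\theta_k),g\rangle=2A+B$, and its gradient is
$(2\bar L/\Lambda)$-Lipschitz. Hence \eqref{eq:descent} gives
\[
\Phi(\theta_{k+1})-\Phi(\theta_k)
\ge\eta(1-2\eta\bar L)(2A+B)>\tfrac12\eta m .
\]
A run of $N$ such steps would raise $\Phi$ by more than $N\eta m/2\ge2D$. By
\eqref{eq:bounded}, $\Phi$ varies by at most $2D$. This proves~(ii).
\end{IEEEproof}

\end{document}
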